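# A Lyapunov formula for the memory of control and filtering in Gaussian-perturbed linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A state in $\mathbb R^d$ is driven by independent, identically distributed matrices. Each is an arbitrary matrix of polynomially bounded norm plus a Gaussian perturbation, whose size lies between an inverse polynomial and a polynomial. A finite-state controller reads each matrix once, together with $k$ exact outputs. Suppose that $k$ divides $d$, that $k\le d^{1-c}$, and that the horizon $T\ge d^{1+c}/k$ is polynomial in $d$. For $|r|=O(\log d)$, we show that the memory needed to bring the state within $e^{rT}$ of the origin is
$$\frac1k\sum_{i=1}^{d-1} i(d-i)(\lambda_i-r)^+ + o(d^3/k)$$
nats, where $\lambda_1\ge\dots\ge\lambda_d$ are the Lyapunov exponents. The converse allows arbitrary measurable rules, and a quantized covariance recursion attains it. The same threshold holds for filters when also $T\le d^{2-c}/k$.

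## 1 Introduction

Let a hidden vector evolve by $S_t=F_tS_{t-1}$, and let an observer see each matrix $F_t$ together with a few exact linear outputs. Kalman's recursion [4] follows the vector by storing a mean and a covariance. When many directions are unstable and the sensors are few, the covariance is exponentially ill-conditioned, so each of its entries needs many digits. This expense might belong only to the recursion. A general algorithm can keep hashes or lists of candidates, and its posterior need not resemble a Gaussian.

For Gaussian-perturbed dynamics we show that no such device helps at leading order. The least memory is the length of a description of a suitable uncertainty ellipsoid, and it is an explicit function of the Lyapunov spectrum.

### Related memory and data-rate bounds

Raz [13] proved that parity learning needs quadratic memory or exponentially many samples. For real linear problems, Sharan, Sidford, and Valiant [16] obtained a tradeoff between memory and accuracy, and Dagan, Kur, and Shamir [1] obtained quadratic space bounds. Pensia et al. [12] recently proved superlinear bounds for non-Gaussian component analysis.

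Our starting point is [10]. It uses posterior replicas to show that a learner with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ exact Gaussian measurements. The companion [11] reaches every fixed quadratic budget. These results concern a signal that does not move, and they determine orders of magnitude.

For moving signals, the classical constraint is communication. By the data-rate theorem [8, 17], stabilizing a matrix with eigenvalues $\mu_i$ requires a channel carrying $\sum_i\log^+|\mu_i|$ nats per step. Kostina, Peres, Ranade, and Sellke [6] find the exact alphabet size, and Kawan [5] relates estimation rates to Lyapunov exponents. In these works the receiver may remember its whole past. Reduced Kalman filters are analyzed by Majda and Tong [7], but that analysis concerns particular algorithms. We bound what any algorithm must retain between steps.

### The memory threshold

Let $\Xi_t=(\bar F_t,A_t,Z_t)$, $t\ge1$, be independent and identically distributed. Here $\bar F_t$ is a $d\times d$ matrix, $A_t$ is a $k\times d$ matrix of rank $k$, and $Z_t$ is a standard Gaussian $d\times d$ matrix independent of $(\bar F_t,A_t)$. The pair $(\bar F_t,A_t)$ may be constant. Independently draw $S_0\sim N(0,\mathrm{Id})$, and put
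$$F_t=\bar F_t+\sigma Z_t,\qquad Y_t=A_tS_{t-1},\qquad S_t=F_tS_{t-1}+u_t(V_t).$$
The controller forms its state $V_t$ from $(V_{t-1},\Xi_t,Y_t)$ and applies the input $u_t(V_t)$. It has $M$ nats of memory if each $V_t$ takes at most $e^M$ values. Definition 2.1 completes the model. All logarithms are natural.

Write $s_i$ for the $i$th largest singular value. The Lyapunov exponents and the quantity of interest are
$$\lambda_i=\lim_{n\to\infty}\frac1n\,\mathbb E\log s_i(F_n\cdots F_1),\qquad \Phi(r)=\frac1k\sum_{i=1}^{d-1}i(d-i)(\lambda_i-r)^+.$$
Fix $K\ge3$. We assume that $L=d/k$ is an integer and that
$$L\ge d^{1/K},\quad d^{1/K}L\le T\le d^K,\quad \|\bar F_t\|\le d^K,\quad d^{-K}\le\sigma\le d^K,\quad |r|\le K\log d.\tag{1}$$
Set $\Gamma=d^3/k$ and $\varepsilon=d^{-1/(20K)}$.

**Theorem 1.1 (Memory threshold for control).** Under (1), the following hold for all $d\ge d_0(K)$.

(a) Every controller with $M\le\Phi(r)-\varepsilon\Gamma$ satisfies $\mathbb P\{\|S_T\|\le e^{rT}\}\le\varepsilon$.

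(b) Some controller with $M\le\Phi(r)+\varepsilon\Gamma$ satisfies $\mathbb P\{\|S_T\|\le e^{rT}\}\ge1-1/d$.

Up to the stated error in $M$, the best growth rate is therefore the level $r$ at which $\Phi(r)=M$. The data-rate theorem counts each unstable exponent once. Memory weights the $i$th exponent by the dimension $i(d-i)$ of a Grassmannian. No isotropy of the dynamics or the sensors is assumed.

### A filtering consequence

A filter applies no input and reports an estimate $\hat S_T$ from its final state.

**Theorem 1.2 (Memory threshold for filtering).** Assume (1) and $d\ge d_0(K)$. Part (a) of Theorem 1.1 holds for filters, with $S_T-\hat S_T$ in place of $S_T$. So does part (b) if $T\le d^{2-1/K}/k$.

**Corollary 1.3 (Two systems).** Under the hypotheses of either theorem, the threshold at $r=0$ has the following values, up to $o(\Gamma)$.

(i) If $F_t=\gamma Z_t/\sqrt d$ with fixed $\gamma>1$, it is
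$$\frac{d^3}{k}\Big(\frac{\log\gamma}{6}-\frac5{72}+\frac1{8\gamma^4}-\frac1{18\gamma^6}\Big).$$

(ii) If $\bar F_t$ is a fixed normal matrix whose eigenvalues satisfy $K\ge|\mu_1|\ge\dots\ge|\mu_d|\ge1/K$, and $\sigma\le d^{-3}$, it is
$$\frac1k\sum_i i(d-i)\log^+|\mu_i|.$$

Thus an unstable Gaussian system with one sensor needs cubic memory, although its positive exponents sum to $O(d)$. The cost comes from remembering the matrices: if they are announced in advance, $O(d^2\log d/k)$ nats suffice for control (Remark 6.3).

The theorems do not cover $k$ proportional to $d$, superpolynomial horizons, or $\sigma=0$. In particular, they do not contain the fixed-signal theorem of [10].

### Replicas and future outputs

An ellipsoid explains the formula. Let its semi-axes be $e^{b_1}\ge\dots\ge e^{b_d}$. Observing $k$ outputs removes the $k$ longest axes, and the dynamics then stretches the others. Maintaining rate $r$ calls for $b_i-b_{i+k}\ge(\lambda_i-r)^+$. Specifying the orientation costs about
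$$\sum_{i<j}(b_i-b_j)=\sum_i i(d-i)(b_i-b_{i+1})\tag{2}$$
nats, which leads to $\Phi(r)$.

The converse needs a substitute for these axes when the posterior is arbitrary. We take three ideas from [10]: resampling signals from one posterior, measuring them by successive heights, and conditioning on a projection that the learner does not see. We use them differently in two respects.

First, our projections are the system's own future outputs. Their Gram–Schmidt heights carry the Lyapunov exponents. Second, successive replicas are conditioned on progressively more outputs. This staircase produces every weight in (2), with no constant-factor loss.

Simplex volumes enter related inequalities of Drury [2], and Gressman [3] connects them with the mass of ellipsoids. Our controller is a quantized form of Schweppe's ellipsoidal recursion [15].

Section 2 treats the random matrices, and Section 3 defines the substitute axes. Section 4 proves the replica inequality, from which Section 5 derives the converse. Section 6 builds the controller. Section 7 deduces Theorem 1.2 and Corollary 1.3.

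## 2 Finite states and perturbed matrix products

### 2.1 Finite-state controllers and filters

**Definition 2.1.** A *controller with $M$ nats* has a fixed initial state $V_0$ and at most $e^M$ states at each time. The state $V_t$ is a Borel function of $(V_{t-1},\Xi_t,Y_t)$, and $u_t$ is any map from states to $\mathbb R^d$. A *filter* has the same updates, has $u_t=0$, and outputs a function of $V_T$. Rules may depend on $t$ and on the law of the system. They may also depend, jointly measurably, on a random seed independent of the system.

We make three reductions.

- In the converse we fix the seed, so the rules are deterministic.
- The machine sees $A_t$, so we may orthonormalize its rows. From now on $A_t$ denotes the normalized matrix, and $\Xi_t$ still contains the original.
- Replacing $S_t$ by $e^{-rt}S_t$ and $F_t$ by $e^{-r}F_t$ lowers every exponent by $r$. We therefore take $r=0$, and use only the bounds $\|\bar F_t\|,\sigma,\sigma^{-1}\le d^C$ on these parameters.

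Constants $C$ depend only on $K$, and $d$ is large. A statement holds *typically* if its constants can be chosen to make its failure probability smaller than any prescribed inverse power of $d$. We intersect only polynomially many such statements.

### 2.2 Volume growth

Put $G_{s,t}=F_t\cdots F_{s+1}$ and $G_{t,t}=\mathrm{Id}$. Write
$$\ell_p(X)=\sum_{i\le p}\log s_i(X),\qquad \Lambda_p=\lambda_1+\dots+\lambda_p.$$
For $X$ of full row rank, let $\kappa(X)=\max_i|\log s_i(X)|$ and $\operatorname{vol}X=\det(XX^{\mathsf T})^{1/2}$.

Let $X$ be a $p\times p'$ matrix, $p\le p'\le d$, with independent Gaussian entries of variance $\sigma^2$ and mean of norm at most $d^C$. Then
$$\mathbb P\{\kappa(X)>C\log d+x\}\le e^{-x}\qquad(x\ge0).\tag{3}$$
This is a crude form of an estimate in [14]. To prove it, note that each row lies within $\eta\sigma$ of the span of the others with probability at most $\eta$. The least of these distances is at most $\sqrt p\,s_p(X)$. Markov's inequality controls $\|X\|$. In particular, (3) gives $|\lambda_i|\le C\log d$.

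**Lemma 2.2 (Finite-time exponents).** Let $P,Q$ be fixed matrices of rank at least $p$. Averaging over $Z_t$ alone,
$$|\mathbb E\,\ell_p(PF_tQ)-\ell_p(P)-\ell_p(Q)|\le Cd\log d.\tag{4}$$
For every $n\ge1$ and fixed $q\ge2$,
$$|\mathbb E\,\ell_p(G_{0,n})-n\Lambda_p|\le Cd\log d,\qquad \|\ell_p(G_{0,n})-n\Lambda_p\|_{L^q}\le C_qd\sqrt n\log d.\tag{5}$$

*Proof.* The upper bound in (4) follows from subadditivity of $\ell_p$ and (3). Let $P_0$ and $Q_0$ have as columns the leading $p$ right singular vectors of $P$ and left singular vectors of $Q$. Compressing $PF_tQ$ to the corresponding outer singular vectors gives
$$\ell_p(PF_tQ)\ge\ell_p(P)+\ell_p(Q)+\log|\det(P_0^{\mathsf T}F_tQ_0)|.$$
Apply (3) to the last matrix.

Put $x_n=\mathbb E\,\ell_p(G_{0,n})$. By (4), $x_{n+n'+1}=x_n+x_{n'}+O(d\log d)$ for all $n,n'\ge0$. The case $n'=0$ removes the extra unit in the index. So $x_n$ is additive up to $O(d\log d)$, which gives the first part of (5).

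Using $F_{j+1}$ as the middle factor in (4) now gives
$$\mathbb E[\ell_p(G_{0,n})\mid\Xi_{\le j}]=\ell_p(G_{0,j})+(n-j)\Lambda_p+O(d\log d).$$
The martingale differences $D_j$ therefore satisfy $|D_j|\le d\,\kappa(F_j)+Cd\log d$. Burkholder's inequality $\|\sum D_j\|_{L^q}^2\le C_q\sum\|D_j\|_{L^q}^2$ finishes the proof. ∎

### 2.3 The frame of future outputs

For $I\le L$, let $O_{t,I}$ be the stack of the matrices $A_{t+j}G_{t,t+j-1}$, $1\le j\le I$. It sends $S_t$ to the next $I$ outputs that would occur without further input. It depends only on $\Xi_{>t}$.

Gram–Schmidt gives $O_{t,I}=R_{t,I}\Pi_{t,\le I}$. Here $R_{t,I}$ is lower triangular with positive diagonal, and $\Pi_{t,\le I}$ consists of orthonormal blocks $\Pi_{t,1},\dots,\Pi_{t,I}$ of $k$ rows each. Let $g^t_J$ be the log determinant of the $J$th diagonal block of $R_{t,L}$, and put $\bar g_J=\mathbb E g^t_J$.

**Lemma 2.3 (Output heights).** The matrices $O_{t,I}$ have full row rank almost surely. Typically $\kappa(O_{t,I})\le CI\log d$ and $|g^t_J|\le Cd\log d$. Moreover $\|g^t_J\|_{L^2}\le Cd\log d$, and
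$$\Big|\sum_{J\le I}\big(\bar g_J-\Lambda_{(J-1)k}\big)\Big|\le Cd\sqrt L\log d\qquad(I\le L).\tag{6}$$

*Proof.* We have
$$O_{t,I}=\begin{pmatrix}\mathrm{Id}&0\\0&R_{t+1,I-1}\end{pmatrix}\begin{pmatrix}A_{t+1}\\ \Pi_{t+1,\le I-1}F_{t+1}\end{pmatrix}.\tag{7}$$
Split $\mathbb R^d$ into the row space and the kernel of $A_{t+1}$. The second factor becomes $\begin{pmatrix}\mathrm{Id}&0\\ *&X\end{pmatrix}$, where the starred block has norm at most $\|F_{t+1}\|$. Given everything but $Z_{t+1}$, the matrix $X$ satisfies (3). Hence
$$\kappa(O_{t,I})\le\kappa(O_{t+1,I-1})+\kappa(X)+\log(1+\|F_{t+1}\|).$$
Iterating gives full rank and bounds $\kappa(O_{t,I})$ by $CI\log d$, both typically and in $L^2$. The positive diagonal entries of a triangular matrix lie between its extreme singular values. Thus $|g^t_J|\le k\,\kappa(O_{t,L})$.

For (6), put $y_I=\sum_{J\le I}\bar g_J=\mathbb E\log\operatorname{vol}O_{t,I}$. Let $1\le n\le\sqrt L$, $I+n\le L$, and $p=Ik$. If $P$ is the orthogonal projector onto $\ker O_{0,n}$, then
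$$\operatorname{vol}O_{0,I+n}=\operatorname{vol}O_{0,n}\cdot\operatorname{vol}O_{n,I}\cdot\operatorname{vol}(\Pi_{n,\le I}F_nG_{0,n-1}P).$$
The first factor has expected logarithm $O(n^2k\log d)=O(d\log d)$. In the last factor, only $F_n$ involves $Z_n$. By (4), its expected logarithm is $\mathbb E\,\ell_p(G_{0,n-1}P)+O(d\log d)$.

The interlacing inequalities $s_{i+nk}(G)\le s_i(GP)\le s_i(G)$ show that deleting $P$ changes $\ell_p$ by at most $2nk\,\kappa(G_{0,n-1})$. This has mean $O(d\log d)$. Consequently (5) gives
$$y_{I+n}-y_I=n\Lambda_{Ik}+O(d\log d)=\sum_{J=I+1}^{I+n}\Lambda_{(J-1)k}+O(d\log d).$$
Sum over $O(\sqrt L)$ consecutive windows. ∎

## 3 Conditional densities along future outputs

Fix a deterministic controller. Given $S_{t-1}$ and $\bar F_t$, each candidate $F_tS_{t-1}+u_t(v)$ is Gaussian with covariance $\sigma^2\|S_{t-1}\|^2\mathrm{Id}$. For Borel sets $\mathcal B_v$ of volume $|\mathcal B_v|$, it follows that
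$$\mathbb P\{S_t\in\mathcal B_{V_t}\mid S_{t-1}\}\le(\sigma\|S_{t-1}\|)^{-d}\sum_v|\mathcal B_v|.\tag{8}$$
By induction, $S_t$ has a Borel density $f_{t,v}$ given each state value $v$ of positive probability.

Express this density in the coordinates $\Pi_{t,1},\dots,\Pi_{t,L}$. Let $f^{(J)}_{t,v}$ be its integral over the blocks after the $J$th, so that $f^{(0)}_{t,v}=1$. Define
$$a^t_J=-\log\frac{f^{(J)}_{t,V_t}(S_t)}{f^{(J-1)}_{t,V_t}(S_t)},\qquad \phi^t_J=a^t_J+g^t_J.$$
The frame is independent of $(S_t,V_t)$. Hence $e^{-a^t_J}$ is the conditional density of block $J$, given the earlier blocks, $V_t$, and $\Xi_{>t}$, evaluated at the actual point. Likewise $e^{-\phi^t_J}$ is the conditional density of block $J$ of $O_{t,L}S_t$. These variables are finite almost surely. The number $a^t_J$ will play the part of a sum of $k$ logarithmic semi-axes.

**Lemma 3.1 (Range).** For a deterministic $R$, typically $\|S_t\|\le R$ implies $a^t_J\le k\log(2R)+C\log d$. If $M\le d^4$, then typically $\|S_T\|\le1$ implies $|a^t_J|\le3Td^6$ for all $t\le T$ and $J\le L$.

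*Proof.* A density gives mass at most $e^{-x}$ to the part of $[-R,R]^k$ where it is below $e^{-x}(2R)^{-k}$. This proves the first assertion.

By (8), typically $\|S_t\|\ge e^{-d^4}\|S_{t-1}\|$ at every step. Also $\|S_0\|\ge1$ typically. If $\|S_T\|\le1$, these inequalities give $|\log\|S_t\||\le Td^4$ for all $t$. The first assertion then gives $a^t_J\le2Td^5$.

Next apply (8) to the sets $\{f_{t,v}>e^{Td^6}\}$, each of volume at most $e^{-Td^6}$. Typically, on the same event, $\sum_Ja^t_J\ge-Td^6$. The lower bound on each term follows. At $t=0$ every term is nonnegative, because $S_0$ is standard Gaussian. ∎

An observer who starts from an earlier state and then keeps every output can reconstruct the later state. Such an observer predicts at least as well.

**Lemma 3.2 (Transport).** For $0\le j\le t\le T$ and $J+j\le L$, typically
$$\phi^t_J\ge\phi^{t-j}_{J+j}-C\log d.\tag{9}$$

*Proof.* Let $\mathcal G$ be generated by $V_{t-j}$, $\Xi_{>t-j}$, and the first $J+j-1$ blocks of $O_{t-j,L}S_{t-j}$. Let $Y$ be the next block. Its conditional density at its actual value is $e^{-\phi^{t-j}_{J+j}}$.

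Each actual output after time $t-j$ differs from the corresponding block by a known linear function of the intervening inputs. By induction, the states and inputs at times $t-j+1,\dots,t$ are $\mathcal G$-measurable. So are the first $J-1$ blocks of $O_{t,L}S_t$. Its $J$th block differs from $Y$ by a $\mathcal G$-measurable vector.

Thus $e^{-\phi^t_J}$ is the value at $Y$ of some $\mathcal G$-measurable probability density. It follows that $\mathbb E\exp(\phi^{t-j}_{J+j}-\phi^t_J)\le1$. Apply Markov's inequality. ∎

Transport will control the unstable blocks. The next lemma bounds all the remaining blocks in terms of the first of them.

**Lemma 3.3 (Trailing blocks).** For $1\le N<L$, typically
$$\sum_{J>N}a^t_J\le(L-N)a^t_{N+1}+Cd\log d.\tag{10}$$

*Proof.* Put $n=L-N$. Condition on $\Xi_{>t+1}$, $\bar F_{t+1}$, $A_{t+1}$, and $\Pi_{t+1,\le N-1}Z_{t+1}$. By (7), this fixes $H=\ker O_{t,N}$, of dimension $nk$. Condition also on $V_t$ and on the component of $S_t$ in $H^\perp$. The component $\xi\in H$ then has a density $f$, and $-\log f(\xi)$ is the left side of (10).

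Let $B$ be the restriction of $\Pi_{t+1,N}F_{t+1}$ to $H$. Orthogonal row combinations of $Z_{t+1}$ are independent. Therefore $B$ still has independent Gaussian entries of variance $\sigma^2$, and it is independent of $\xi$. Its row space is that of $\Pi_{t,N+1}$.

Take independent copies $B_1,\dots,B_n$, and orthonormalize each separately to obtain $\hat B_j$. Let $f_j$ be the density of $\hat B_j\xi$ given $B_j$, and put
$$\zeta_j=f_j(\hat B_j\xi)\,f(\xi)^{-1/n}.$$
Let $D$ be the absolute determinant of the stack of the $\hat B_j$. The function $x\mapsto D\prod_jf_j(\hat B_jx)$ is a probability density on $H$. Hence $\mathbb E[D\prod_j\zeta_j]\le1$.

By Hadamard's inequality, $D\ge\prod_ih_i/\|z_i\|$, where the $z_i$ are the $nk$ unnormalized rows and the $h_i$ are their successive heights. Given the preceding rows, $\mathbb E h_i^{-2/3}\le C\sigma^{-2/3}$. Cauchy–Schwarz then bounds the conditional mean of $(\|z_i\|/h_i)^{1/3}$ by $d^C$. So $\mathbb E D^{-1/3}\le d^{Cnk}$.

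The $\zeta_j$ are independent and identically distributed given $\xi$. The inequalities of Jensen and Hölder give
$$(\mathbb E\,\zeta_1^{1/4})^n\le\mathbb E\prod_j\zeta_j^{1/4}\le\Big(\mathbb E\,D\prod_j\zeta_j\Big)^{1/4}(\mathbb E D^{-1/3})^{3/4}\le d^{Cnk}.$$
Thus typically $n\log\zeta_1\le Cd\log d$. This variable has the law of $\sum_{J>N}a^t_J-na^t_{N+1}$. ∎

## 4 Posterior replicas and a staircase inequality

For vectors $X_1,X_2,\dots$, write $\delta_i$ for the distance from $X_i$ to the linear span of its predecessors.

**Lemma 4.1 (An ellipsoid from replica heights).** Let $X_1,\dots,X_m$ be independent with law $\nu$ on $\mathbb R^d$, where $m\le d$. With probability at least $(2d)^{-m}$ there is a centered, possibly degenerate ellipsoid of $\nu$-mass at least $1/2$ whose $i$th largest semi-axis is at most $\sqrt d\,\delta_i$ for every $i\le m$.

*Proof.* Let $H_i=\operatorname{span}(X_1,\dots,X_i)$. Let $\rho_i$ be the least $\rho\ge0$ with
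$$\nu\{x:\operatorname{dist}(x,H_{i-1})>\rho\}\le1/(2d).$$
These numbers are nonincreasing. Given the predecessors, $\delta_i\ge\rho_i$ has probability at least $1/(2d)$. So all $m$ inequalities hold with probability at least $(2d)^{-m}$.

The set on which $\operatorname{dist}(x,H_{i-1})\le\rho_i$ for all $i\le m$ has mass at least $1/2$. Choose an orthonormal basis whose first $i$ vectors span a space containing $H_i$, for each $i$. On that set the $j$th coordinate is at most $\rho_{\min(j,m)}$ in absolute value. The set therefore lies in the ellipsoid with semi-axes $\sqrt d\,\rho_{\min(j,m)}$. ∎

**Proposition 4.2 (Staircase inequality).** Let $1\le N<L$ and $1\le t\le T$. Typically, if all $|a^{t-1}_J|$ and $|a^t_J|$ are at most $3Td^6$, then
$$k\sum_{I=1}^N\sum_{J=I+1}^L\big(a^{t-1}_{I+1}-a^t_J\big)\le M+Cd^2\log d.\tag{11}$$

*Proof.* For $I\le N$ put
$$\alpha_I=\Big\lceil\sum_{J>I}a^t_J\Big\rceil,\qquad \beta_I=\Big\lfloor\sum_{J=2}^{I+1}a^{t-1}_J\Big\rfloor.$$
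Let $w_I=1$ for $I<N$ and $w_N=L-N$. The left side of (11) is at most $k\sum_I(w_I\beta_I-\alpha_I)+2d$.

Fix one value of the integer vector $(\alpha,\beta)$. Let $\mathcal A$ be the event that it occurs, with probability $p>0$. We will show that
$$k\sum_I(w_I\beta_I-\alpha_I)\le M+2d\log(1/p)+Cd^2\log d.\tag{12}$$
At most $d^{CL}$ values lie in the permitted range. Typically, a value observed in that range has $p\ge d^{-C'L}$. So (12) proves the proposition.

Put $\mathcal D=(V_{t-1},Y_t,\Xi_{\ge t})$. It determines $V_t$, and $\mathcal A$ is determined by $(\mathcal D,S_{t-1})$. Given $\mathcal D$, draw $m=Nk<d$ independent replicas $X_1,\dots,X_m$ of $S_{t-1}$. Their conditional law depends only on $(V_{t-1},A_t,Y_t)$. Hence $Z_t$ is independent of the replicas, $\bar F_t$, and $\Xi_{>t}$ taken together.

Let $\mathcal E$ be the event that every pair $(\mathcal D,X_i)$ belongs to $\mathcal A$ and that
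$$\sum_{i\le Ik}\log\delta_i\ge\beta_I+\log(p/4)-d\log(2\sqrt d)\qquad(I\le N).\tag{13}$$

*A lower bound for $\mathbb P(\mathcal E)$.* With probability at least $p/2$, we have $\mathbb P(\mathcal A\mid\mathcal D)\ge p/2$. Fix such data, and let $\nu$ be the posterior further conditioned on $\mathcal A$. By the definition of $\beta_I$, the projection of $\nu$ onto the blocks $\Pi_{t-1,2},\dots,\Pi_{t-1,I+1}$ has density at most $2e^{-\beta_I}/p$.

Apply Lemma 4.1 to $\nu$. The projection of its ellipsoid onto those blocks has mass at least $1/2$ and volume at most $(2\sqrt d)^{Ik}\prod_{i\le Ik}\delta_i$. This forces (13). Therefore
$$\mathbb P(\mathcal E)\ge(p/2)^{m+1}(2d)^{-m}\ge\big(p/(4d)\big)^d.\tag{14}$$

*An upper bound for $\mathbb P(\mathcal E)$.* Fix replicas satisfying (13), and fix $\bar F_t$ and $\Xi_{>t}$. For a state $v$, let $\mathcal B_{v,I}$ be the set where $0<f^{(I)}_{t,v}<\infty$ and $f_{t,v}\ge e^{-\alpha_I}f^{(I)}_{t,v}$. Each section of this set with the first $I$ blocks fixed has dimension $d-Ik$ and volume at most $e^{\alpha_I}$.

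On $\mathcal E$, the single state $v=V_t$ satisfies
$$F_tX_i+u_t(v)\in\mathcal B_{v,I(i)}\quad\text{for all } i\le m,\qquad I(i)=\lceil i/k\rceil.$$
Fix $v$ and expose $Z_tX_1,Z_tX_2,\dots$ in order. Given its predecessors, $F_tX_i$ is Gaussian with covariance $\sigma^2\delta_i^2\mathrm{Id}$. It meets its requirement with probability at most $e^{\alpha_{I(i)}}(\sigma\delta_i)^{-(d-I(i)k)}$. Moreover
$$\sum_{i\le m}(d-I(i)k)\log\delta_i=k\sum_{I\le N}w_I\sum_{i\le Ik}\log\delta_i,\qquad k\sum_Iw_I\le d.$$
Multiply the probabilities, use (13), and sum over $v$. This gives
$$\log\mathbb P(\mathcal E)\le M-k\sum_I(w_I\beta_I-\alpha_I)+d\log(1/p)+Cd^2\log d.$$
Comparison with (14) proves (12). ∎

## 5 Telescoping and the converse

For a cutoff $N$, write $J^*=\min(J,N+1)$. In this section $\sum_{I,J}$ runs over $1\le I\le N$ and $I<J\le L$. Put
$$\psi_t=k\sum_{I,J}\big(g^t_{J^*}-g^{t-1}_{I+1}\big).$$

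**Lemma 5.1 (Choice of cutoff).** Some deterministic $1\le N<L$ satisfies
$$\mathbb E\,\psi_t\ge\Phi(0)-C\Gamma L^{-1/4}\log d.$$

*Proof.* Write $\bar g_J=\Lambda_{(J-1)k}+e_J$. Collecting coefficients gives
$$\mathbb E\,\psi_t=k\sum_{J\le N}(J-1)(L-J)\big(\Lambda_{Jk}-\Lambda_{(J-1)k}\big)+k\sum_{J=2}^N(2J-L-2)e_J+k(N-1)(L-N)e_{N+1}.$$
The first term is $k^{-1}\sum_{i\le Nk}i(d-i)\lambda_i+O(d^2\log d)$. By (6) and summation by parts, the second is $O(\Gamma L^{-1/2}\log d)$.

Let $i_*$ be the number of positive exponents, and put $h=\lceil L^{3/4}\rceil$. Take $h$ consecutive integers in $[1,L-1]$, all within $h+1$ of $i_*/k$. By (6), one of them satisfies $e_{N+1}\ge-CdL^{-1/4}\log d$. For this $N$, the third term is at least $-C\Gamma L^{-1/4}\log d$. Replacing $Nk$ by $i_*$ in the first term costs $O(hd^2\log d)$, which has the same order. ∎

*Proof of Theorem 1.1(a).* Since $\Phi(0)\le Cd^3\log d$, we have $M\le d^4$. Use the cutoff from Lemma 5.1. Outside an event of probability $1/d$, the typical statements in Lemmas 2.3 and 3.1–3.3 and Proposition 4.2 hold at every index. Suppose that they hold and that $\|S_T\|\le1$. Then (10) and (11) give
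$$\psi_t+k\sum_{I,J}\big(\phi^{t-1}_{I+1}-\phi^t_{J^*}\big)\le M+Cd^2\log d\qquad(1\le t\le T).\tag{15}$$

Fix $(I,J)$ and put $j=J^*-I-1\ge0$. In the sum over time, (9) pairs $\phi^t_{I+1}$ with $\phi^{t-j}_{J^*}$ for $j+1\le t\le T-1$. Two groups of $j+1\le L$ terms remain.

For $0\le t\le j$, use (9), $a^0_{I+1+t}\ge0$, and Lemma 2.3 to obtain
$$\phi^t_{I+1}\ge\phi^0_{I+1+t}-C\log d\ge-Cd\log d.$$
For $T-j\le t\le T$, use (9), Lemma 3.1 with $R=1$, and Lemma 2.3 to obtain
$$\phi^t_{J^*}\le\phi^T_{J^*-(T-t)}+C\log d\le Cd\log d.$$
Consequently
$$\sum_{t=1}^T\big(\phi^{t-1}_{I+1}-\phi^t_{J^*}\big)\ge-C(T+Ld)\log d.$$
There are at most $L^2$ pairs. Averaging (15) over time yields
$$\frac1T\sum_{t=1}^T\psi_t\le M+C\Gamma\Big(\frac1L+\frac LT\Big)\log d.\tag{16}$$

The left side does not involve the controller. Each $\psi_t$ depends only on $\Xi_t,\dots,\Xi_{t+L}$ and has $L^2$ norm at most $C\Gamma\log d$. The average therefore has variance at most $C(L/T)\Gamma^2\log^2d$.

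By Chebyshev's inequality, (1), and Lemma 5.1, the average is at least $\Phi(0)-C\Gamma d^{-1/(4K)}\log d$, except with probability $Cd^{-1/(2K)}$. This lower bound contradicts (16) when $M\le\Phi(0)-\varepsilon\Gamma$. Hence
$$\mathbb P\{\|S_T\|\le1\}\le1/d+Cd^{-1/(2K)}\le\varepsilon.\qquad∎$$

**Remark 5.2.** Additive noise independent of the system does not weaken the converse. Process noise can be fixed and absorbed into $u_t$, and output noise can be simulated from the seed.

## 6 A quantized ellipsoid that attains the bound

All ellipsoids in this section are centered, and $\mathbb B$ is the unit ball.

### 6.1 Counting ellipsoids

Fix $b_1\ge\dots\ge b_d$ and $\Delta\ge\log d$. Call an ellipsoid *admissible* if the logarithm of its $i$th largest semi-axis is within $\Delta$ of $b_i$ for every $i$.

**Lemma 6.1 (Codebook).** There is a family of at most
$$\exp\Big(\sum_{i<j}(b_i-b_j)+Cd^2\Delta\Big)$$
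ellipsoids such that every admissible $E$ satisfies $E\subset\hat E\subset(1+1/d)E$ for some member $\hat E$.

*Proof.* Let $D=\operatorname{diag}(e^{b_i})$. Let $\mathcal N$ consist of the matrices $e^X$ with $X$ skew-symmetric and $|X_{ij}|\le e^{-|b_i-b_j|}/(2d)$. Both $X$ and $D^{-1}XD$ have norm at most $1/2$, so $\|D^{-1}e^{\pm X}D\|\le2$.

On this box the exponential is injective, and its differential has singular values at least $1/2$. The orthogonal group has volume $2^{d(d-1)/4}\prod_{j\le d}|\mathbb S^{j-1}|\le e^{Cd^2}$ in the Frobenius metric [10, Lemma 9.6]. Thus $\mathcal N$ has Haar probability at least $\exp(-\sum_{i<j}(b_i-b_j)-Cd^2\log d)$.

Choose a maximal family of disjoint translates $Q_\alpha\mathcal N$. Its size is at most the reciprocal of that probability, and the sets $Q_\alpha\mathcal N\mathcal N^{-1}$ cover the group. Every admissible ellipsoid is therefore $Q_\alpha DR\,\mathbb B$ with $\|R^{\pm1}\|\le4e^\Delta$.

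Round the entries of $R$ to multiples of $e^{-\Delta}d^{-4}$. This leaves $e^{Cd^2\Delta}$ choices of $\hat R$, and $\|R^{-1}\hat R-\mathrm{Id}\|\le4d^{-3}$. Take $\hat E=(1+d^{-2})Q_\alpha D\hat R\,\mathbb B$. ∎

### 6.2 The controller

**Proposition 6.2.** There is a controller with at most $\Phi(0)+C\Gamma L^{-1/16}\log d$ nats for which, with probability at least $1-1/d$,
$$\|S_t\|\le e^{CL\log d}\qquad(0\le t\le T).$$
On the same event, this bound holds if an arbitrary disturbance of norm at most one is added at every step.

*Proof.* Put $n=\lfloor\sqrt L\rfloor$, $m=nk$, and $h=\lceil dn^{-1/8}\rceil$.

*The target shape.* By (5) and Markov's inequality, typically every product $G$ of $n$ consecutive matrices within the horizon satisfies $|\ell_p(G)-n\Lambda_p|\le dn^{3/4}$ for all $p$. For $i>h$ this gives
$$\log s_i(G)\le\frac{\ell_i(G)-\ell_{i-h}(G)}h\le n\lambda_{i-h}+2n^{7/8}.$$
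Typically also $\log\|G\|\le Cn\log d$. Define
$$\theta_l=\begin{cases}C_0\log d,&l\le h+m,\\ \lambda^+_{l-h-m}+3n^{-1/8},&l>h+m,\end{cases}\qquad b_i=C_1n\log d+\frac1k\sum_{l=i}^{d-1}\theta_l,$$
where $C_0$ and then $C_1$ are large constants. For $i\le l<i+m$ we have $\log s_i(G)\le n\theta_l-n^{7/8}$. Hence
$$b_i-b_{i+m}\ge\log s_i(G)+n^{7/8}\qquad(i\le d-m).\tag{17}$$
By (2),
$$\sum_{i<j}(b_i-b_j)=\frac1k\sum_ll(d-l)\theta_l\le\Phi(0)+C\Gamma n^{-1/8}\log d.\tag{18}$$
Use Lemma 6.1 with $\Delta=C_2n\log d$, where $C_2$ is large compared with $C_1$.

*The update.* The controller keeps an ellipsoid $E_t\ni S_t$. It starts with $E_0=\operatorname{diag}(e^{b_i})\mathbb B$, which typically contains $S_0$.

At step $t$, let $c$ be the center of the section $E_{t-1}\cap\{x:A_tx=Y_t\}$. This section lies in $c+(E_{t-1}\cap\ker A_t)$. Choose the input in $d^{-1}\mathbb Z^d$ within distance one of $-F_tc$. Allowing for the disturbance,
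$$S_t\in W_t+2\mathbb B,\qquad W_t=F_t(E_{t-1}\cap\ker A_t).$$
Write $W_t=\Sigma^{1/2}\mathbb B$, and put
$$E'_t=\big((1+1/d)\Sigma+4(1+d)\mathrm{Id}\big)^{1/2}\mathbb B.$$
Comparing support functions gives
$$W_t+2\mathbb B\subset E'_t\subset(1+1/d)W_t+d\,\mathbb B.\tag{19}$$
Let $E_t$ be a codebook cover of $E'_t$. When $n+1$ divides $t$, first enlarge the semi-axes of $E'_t$ to exactly $e^{b_i}$. If any of these operations is impossible, enter a failure state. Until then, $E_t$ is a function of $\Xi_{\le t}$ alone.

*Admissibility within a window.* Suppose a window of $n+1$ steps starts at time $t$ with semi-axes in $[e^{b_i},2e^{b_i}]$. Typically every $\kappa(F_j)\le C\log d$. Let $e^{c_i}\ge1$ be the semi-axes before a step, and $e^{c'_i}$ those after it, apart from the final enlargement. Interlacing gives
$$0\le c'_i\le c_i+C\log d,\qquad c'_i\ge c_{i+k}-C\log d\quad(i\le d-k).$$
We also have $b_i-b_{i+k}\le C\log d$ and $b_d=C_1n\log d$. So every $E'_{t+j}$ in the window is admissible.

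*The end of a window.* We must show that the $i$th semi-axis of $E'_{t+n+1}$ is at most $e^{b_i}$. Since $(1+1/d)^{2(n+1)}\le2$, (19) shows that every $x_{n+1}\in\frac12E'_{t+n+1}$ ends a sequence with
$$x_0\in E_t,\qquad A_{t+j}x_{j-1}=0,\qquad\|x_j-F_{t+j}x_{j-1}\|\le d\qquad(1\le j\le n+1).$$
Put $G=G_{t+1,t+n+1}$ and $O=O_{t+1,n}$, and let $P$ project onto $\ker O$. The constants $C$ below do not depend on $C_1$.

Propagating the errors gives $\|Ox_1\|\le d^{Cn}$. By Lemma 2.3,
$$\|x_1-Px_1\|\le d^{Cn},\qquad\|x_{n+1}-GPx_1\|\le d^{Cn}.\tag{20}$$
Since $GP$ has rank $d-m$, this settles $i>d-m$ once $C_1$ is large.

Let $i\le d-m$, and suppose that $x_{n+1}$ is orthogonal to the first $i-1$ left singular vectors of $GP$. Form a matrix $\Theta$ with $p=m+i-1$ orthonormal rows, using a basis of the row space of $O$ and the first $i-1$ right singular vectors of $GP$. The nonzero singular values of $GP$ are at least $d^{-Cn}$. Thus (20) gives $\|\Theta F_{t+1}x_0\|\le d^{Cn}$.

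Let the columns of $Q$ be the first $p$ principal directions of $E_t$. Neither $\Theta$ nor $Q$ involves $Z_{t+1}$. By (3), typically $s_p(\Theta F_{t+1}Q)\ge d^{-C}$. The component of $x_0$ orthogonal to $Q$ has norm at most $2e^{b_{i+m}}$. Solving for the other component gives $\|x_0\|,\|x_1\|\le d^Ce^{b_{i+m}}$. Now (17) and (20) yield
$$\|x_{n+1}\|\le s_i(G)\|x_1\|+d^{Cn}\le d^Ce^{b_i-n^{7/8}}+d^{Cn}\le\tfrac12e^{b_i}.$$
The min–max principle gives the required bound on the $i$th semi-axis.

A union bound and induction over windows show that, with probability at least $1-1/d$, the controller never fails. The typical events used here involve only $S_0$ and the matrices, so they do not depend on the disturbances.

*The memory.* All semi-axes and input norms are at most $e^{CL\log d}$. This gives the bound on $S_t$. It also shows that an input can be recorded in $CdL\log d$ nats. The state is a codebook index together with an input, or the failure symbol. Lemma 6.1 and (18) give the stated total. ∎

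*Proof of Theorem 1.1(b).* Rescale by $r'=r-d^{-1/(2K)}$ instead of $r$, and apply Proposition 6.2. By (1), it gives $\|S_T\|\le e^{r'T+CL\log d}\le e^{rT}$. Also $\Phi(r')\le\Phi(r)+\Gamma d^{-1/(2K)}$. The total excess over $\Phi(r)$ is at most $\varepsilon\Gamma/2$. ∎

**Remark 6.3.** If the rules may depend on the entire matrix sequence, the ellipsoids can be computed in advance. The state then holds only the input, which takes $O(d^2\log d/k)$ nats. So the threshold in Theorem 1.1 is not caused by the finite input alphabet.

## 7 Filtering and the two examples

*Proof of Theorem 1.2.* A filter becomes a controller if we set $u_t=0$ for $t<T$ and $u_T=-\hat S_T$. This gives the converse.

For the construction, rescale as in the last proof. Keep an estimate $\hat S_t\in d^{-1}\mathbb Z^d$, starting at zero. Give the controller of Proposition 6.2 the output $Y_t-A_t\hat S_{t-1}$, and let $\hat S_t$ be $F_t\hat S_{t-1}-u_t(V_t)$ rounded to the grid.

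The error $S_t-\hat S_t$ then follows the controlled system, with a disturbance of norm at most one. On the event used in that proposition, $\|\hat S_t\|\le e^{CT\log d}$. Storing the estimate costs $CdT\log d\le\varepsilon\Gamma/2$ further nats, by the extra bound on $T$. ∎

*Proof of Corollary 1.3.* (i) For $F_t=\sigma Z_t$, Newman's formula [9] is $\lambda_i=\log\sigma+\frac12\mathbb E\log\chi^2_{d-i+1}$. Since $\mathbb E\log\chi^2_j=\log j+O(1/j)$,
$$\frac{\Phi(0)}\Gamma\longrightarrow\int_{\gamma^{-2}}^1x(1-x)\Big(\log\gamma+\frac12\log x\Big)dx.$$
Integration by parts gives the stated value.

(ii) Put $\delta=d^{-2}$. Except with exponentially small probability, $\|\sigma Z_t\|\le\delta/2$ for all $t\le d$. Fix $i$. There is $\rho\in[\,|\mu_i|-C/d,\ |\mu_i|\,)$ such that no eigenvalue modulus lies in $(\rho-\delta,\rho+\delta)$. Split $x=x_++x_-$ orthogonally according to the moduli above and below $\rho$.

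Each of these $F_t$ preserves the cone $\|x_+\|\ge\|x_-\|$, and on that cone it multiplies $\|x_+\|$ by at least $\rho$. Hence $s_i(G_{0,d})\ge\rho^d$. Subadditivity of $\ell_p$ gives a matching upper bound on the partial sums, so
$$\frac1d\,\ell_p(G_{0,d})=\sum_{i\le p}\log|\mu_i|+O(1).$$
By (3) and Cauchy–Schwarz, the exceptional event is negligible in expectation. Then (5) gives $\Lambda_p=\sum_{i\le p}\log|\mu_i|+O(\log d)$.

Finally, $k\Phi(0)=\max_{0\le p\le d}\sum_{i\le p}i(d-i)\lambda_i$. Summation by parts shows that replacing each $\lambda_i$ by $\log|\mu_i|$ changes this maximum by $O(d^2\log d)$. ∎
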